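# A Short Proof of Posterior Concentration Rates for Infinite Dimensional Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Rivoirard and Rousseau (2012) on posterior concentration for priors built on truncated Fourier or wavelet expansions of a log-density on $[0,1]$. As in that theorem, the true log-density lies in a Besov ball with $p\ge2$ and smoothness $\gamma>1/2$, the truncation level is deterministic or of geometric or Poisson type, and the prior scales decay polynomially, not too fast relative to $\gamma$. The proof bounds the likelihood directly and uses neither tests nor entropy. It gives the Hellinger and $\ell_2$ rates together, with fewer logarithmic factors than the original statement, and it needs only the lower bound on the prior density of the coefficients.

**Keywords:** posterior concentration, density estimation, exponential families, adaptation, Besov balls

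## 1 Introduction

Posterior concentration rates are usually derived by the method of Ghosal et al. (2000). One shows that the prior charges a neighbourhood of the truth, covers most of the remaining parameter space by small balls, and tests the truth against each ball. For priors on the logarithm of a density, much of the work then goes into comparing the Hellinger distance, for which tests exist, with the Euclidean distance between coefficients, for which balls can be counted. The purpose of this paper is to show that, for the priors of Rivoirard and Rousseau (2012), this work can be avoided.

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $f_0$ on $[0,1]$. We fix an orthonormal basis $\Phi=(\phi_\lambda)_{\lambda\ge0}$ of $\mathbb L_2[0,1]$, with $\phi_0=1$, of one of two kinds:

- the Fourier basis, $\phi_{2l-1}(x)=\sqrt2\sin(2\pi lx)$ and $\phi_{2l}(x)=\sqrt2\cos(2\pi lx)$ for $l\ge1$;
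- a periodized wavelet basis, $\phi_{2^j+i}(x)=2^{j/2}\sum_{l\in\mathbb Z}\varphi(2^j(x+l)-i)$ for $j\ge0$ and $0\le i<2^j$, where $\varphi$ is bounded and compactly supported.

For $k\ge1$, let $\mathcal F_k$ be the family of densities
$$
f_\theta=\exp\Big(\sum_{\lambda=1}^k\theta_\lambda\phi_\lambda-c(\theta)\Big),\qquad\theta\in\mathbb R^k,
$$
where $c(\theta)$ is the normalizing constant. Vectors are padded with zeros, so these families are nested. The prior draws first $k$ and then $\theta\in\mathbb R^k$.

Theorem 2.1 of Rivoirard and Rousseau (2012) gives rates for such priors over Besov balls, in Hellinger distance and in the $\ell_2$-distance between coefficients. Its proof combines a testing theorem, entropy bounds for Hellinger shells in two regimes, and an inequality of Wong and Shen (1995). Later general treatments also rest on tests. Arbel et al. (2013) and Shen and Ghosal (2015) obtain Hellinger rates for the density model from theorems on series priors, over Sobolev and Hölder classes respectively. Rousseau and Szabo (2020) reach the $\ell_2$-loss by adding a local comparison of distances to the testing and entropy conditions. Dolera et al. (2026) avoid tests by means of Wasserstein dynamics and Poincaré inequalities, but their results concern Gaussian series priors of fixed regularity.

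Our argument is closer to the analysis of maximum likelihood by Barron and Sheu (1991). From them we take the idea of combining a second moment bound on the empirical coefficients with a comparison between the Kullback-Leibler divergence and the $\mathbb L_2$-norm of a log-density ratio. Direct likelihood bounds were used for posteriors in exponential families of growing dimension by Ghosal (2000) and by Belloni and Chernozhukov (2014). Our lower bound on the divergence is quadratic near the truth and linear far from it. Bounds of this shape come from self-concordant analysis (Bach 2010), and Atchadé (2017) applies them to sparse quasi-posteriors on an event where the score is small. Large models are discarded by the usual Fubini argument, as in Ghosal et al. (2000). What we add is the observation that these elementary devices prove the whole theorem, adaptation included. The key is inequality (9) below, which holds on an entire model $\mathcal F_m$, with no restriction on the size of $\theta$. It controls the random part of the likelihood, and it also gives the $\ell_2$ rate.

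Section 2 describes the priors and states the result. Section 3 contains the proof and Section 4 compares it with the earlier route. The Appendix proves the standard facts about the two bases that we need. No result of the papers cited above is invoked in the proof.

**Notation:** We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $f_0$, and $\mathbb P^\pi\{\cdot\,|X^n\}$ for the posterior associated with a prior $\pi$. Integrals without a stated measure are Lebesgue integrals on $[0,1]$. We set
$$
K_\theta=\int f_0\log\frac{f_0}{f_\theta},\qquad h^2(f_0,f_\theta)=\int\big(\sqrt{f_0}-\sqrt{f_\theta}\big)^2 .
$$
The inequality $-\log x\ge 2(1-\sqrt x)$ gives $h^2(f_0,f_\theta)\le K_\theta$. The true coefficients are $\theta_{0\lambda}=\int\phi_\lambda\log f_0$, and $\theta_0=(\theta_{0\lambda})_{\lambda\ge1}$. Finally, $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $\rho_k=\sum_{\lambda>k}\theta_{0\lambda}\phi_\lambda$.

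## 2 Prior models and concentration rates

Fix $\beta>1/2$. The distribution $\mu$ of the dimension $k$ is of one of two types.

**[Case (PH)]** For some $c_1,c_2>0$ and $s\in\{0,1\}$, with $L(x)=(\log x)^s$,
$$
e^{-c_1kL(k)}\le\mu(k)\le e^{-c_2kL(k)},\qquad k\ge2 .
$$

**[Case (D)]** $\mu$ is the point mass at $k_n^*=\lfloor n^{1/(2\beta+1)}\rfloor$. In this case we put $L=1$.

Let $\tau_\lambda=\tau_0\lambda^{-2\beta}$ with $\tau_0>0$. Given $k$, the variables $\theta_\lambda/\sqrt{\tau_\lambda}$, $1\le\lambda\le k$, are independent with a common density $g$. We assume that, for some positive constants $A_*$, $c_*$ and $p_*$,
$$
g(x)\ge A_*\exp(-c_*|x|^{p_*}),\qquad x\in\mathbb R. \tag{1}
$$
This defines the prior $\pi$. We write $t=\max(2,p_*)$.

Let $\mathcal S(\gamma,R)$ be the set of densities $f_0$ such that $\log f_0\in\mathbb L_2[0,1]$ and
$$
\sum_{\lambda\in I_j}\theta_{0\lambda}^2\le R^2\,2^{-2j\gamma},\qquad j\ge0. \tag{2}
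$$
This condition holds, up to a constant factor in $R$, when $\log f_0$ belongs to a periodic Besov ball $\mathcal B^\gamma_{p,q}(R)$ with $p\ge2$ and $1\le q\le\infty$. For wavelets, $\gamma$ is understood to be in the range where the basis characterizes Besov spaces. See Section 5.1.

**Theorem 2.1.** *Let $\gamma>1/2$, $R>0$ and $1/2<\beta\le\gamma+1/t$. Set*
$$
\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+1}}\ \text{ in case (PH)},\qquad
\varepsilon_n=\max\Big\{n^{-\frac{\gamma}{2\beta+1}},\ \sqrt{\log n}\;n^{-\frac{\beta}{2\beta+1}}\Big\}\ \text{ in case (D)}.
$$
*Let $1\le\omega_n\le\log n$. In case (PH) with $s=0$, assume also that $\omega_n\to\infty$. Then there is a constant $M$ such that*
$$
\sup_{f_0\in\mathcal S(\gamma,R)}\mathbb E_0\,\mathbb P^\pi\Big\{\sqrt{K_\theta}+\|\theta-\theta_0\|_{\ell_2}>M\omega_n\varepsilon_n\,\Big|\,X^n\Big\}\longrightarrow0. \tag{3}
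$$
*In particular, (3) holds with $h(f_0,f_\theta)$ in place of $\sqrt{K_\theta}$.*

This contains Theorem 2.1 of Rivoirard and Rousseau (2012). Their condition on $\beta$ is $\beta<\gamma+1/t$. Their radii are constant multiples of
$$
\sqrt{\frac{\log n}{L(n)}}\;\eta_n\quad\text{for }h,\qquad\qquad \log n\,\sqrt{\frac{\log n}{L(n)}}\;\eta_n\quad\text{for the }\ell_2\text{-distance}.
$$
In case (PH), $\eta_n=\varepsilon_n$. In case (D), $\eta_n=(\log n)n^{-\beta/(2\beta+1)}$ if $\gamma\ge\beta$, and $\eta_n=n^{-\gamma/(2\beta+1)}$ otherwise. Thus $\varepsilon_n\le\eta_n$ for large $n$, and both of their conclusions follow from (3) with $\omega_n=\sqrt{\log n/L(n)}$.

The additional factor $\log n$ in their $\ell_2$ radius is not needed. Moreover, one may take $\omega_n=1$, except in case (PH) with $s=0$, where $\omega_n$ may diverge arbitrarily slowly. No upper bound on $g$ is assumed, so Cauchy and Student densities are covered for every $\gamma>1/2$.

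The proof also gives the uniform adaptation that is the subject of their Corollary 2.1.

**Corollary 2.1.** *In case (PH), let $1/2<\beta\le1/2+1/t$, $\gamma_0>1/2$ and $R>0$, and let $\omega_n$ be as in Theorem 2.1. Then (3) holds with a single constant $M$, uniformly over $\gamma\ge\gamma_0$.*

## 3 Proof of Theorem 2.1

Throughout, $n$ is large and $C$ is a positive constant that may vary between occurrences. Constants depend only on $\Phi$, the parameters of the prior, $R$ and $\gamma$. We use the following standard bounds, valid for $k\ge1$ and proved in Section 5.2:
$$
\Big\|\sum_{\lambda=0}^ka_\lambda\phi_\lambda\Big\|_\infty\le C\sqrt k\,\|a\|_{\ell_2},\qquad
\|\rho_k\|_2\le C(k/2)^{-\gamma},\qquad
\|\rho_k\|_\infty+\|\log f_0\|_\infty\le C. \tag{4}
$$

Put $\delta_n=\omega_n\varepsilon_n$. We shall approximate $f_0$ in dimension $k_n$ and discard the dimensions above $m_n\ge k_n$, where

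- in case (D), $k_n=m_n=k_n^*$;
- in case (PH), $k_n=\lceil2(n/\log n)^{1/(2\gamma+1)}\rceil$ and $m_n=k_n+\lceil n\delta_n^2/b_n\rceil$, with $b_n=\sqrt{\omega_nL(\log n)}\to\infty$.

In both cases $n\varepsilon_n^2\ge\log n$ and
$$
(k_n/2)^{-\gamma}\le C\varepsilon_n,\qquad k_n\log n\le Cn\varepsilon_n^2,\qquad \frac{m_n}{n\delta_n^2}\to0,\qquad m_n\delta_n^2\to0. \tag{5}
$$
The first three relations follow directly from the definitions. The last one uses $\beta,\gamma>1/2$. Indeed, $m_n\delta_n^2\le n\delta_n^4\le(\log n)^4n\varepsilon_n^4\to0$ in case (PH), and $m_n\delta_n^2\le(\log n)^3k_n^{1-2\min(\beta,\gamma)}\to0$ in case (D).

Write $w_\theta=\log(f_\theta/f_0)$ and $\nu_n(v)=n^{-1}\sum_{i=1}^nv(X_i)-\int vf_0$. The log-likelihood ratio is
$$
\Lambda_n(\theta)=\sum_{i=1}^nw_\theta(X_i)=n\nu_n(w_\theta)-nK_\theta, \tag{6}
$$
and the posterior is $e^{\Lambda_n}d\pi/D_n$, where $D_n=\int e^{\Lambda_n}d\pi$.

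**The random term.** For $f_\theta\in\mathcal F_{m_n}$, the function $w_\theta$ belongs to the space $V_n$ spanned by $\phi_0,\dots,\phi_{m_n}$ and $\log f_0$. Let $(e_l)$ be an orthonormal basis of $V_n$ in $\mathbb L_2[0,1]$, and set
$$
\Omega_n=\Big\{\sum_l\nu_n(e_l)^2\le\delta_n^2\Big\}.
$$
There are at most $m_n+2$ terms, each with expectation at most $\|f_0\|_\infty/n$. By Markov's inequality and (5),
$$
\mathbb P_0(\Omega_n^c)\le \frac{Cm_n}{n\delta_n^2}\to0. \tag{7}
$$
On $\Omega_n$, the Cauchy-Schwarz inequality gives
$$
|\nu_n(v)|\le\delta_n\|v\|_2\qquad\text{for all }v\in V_n. \tag{8}
$$

**The numerator.** For every real $x$,
$$
e^x-1-x\ge\frac{x^2}{2(1+|x|)}.
$$
This is clear for $x\ge0$. For $x<0$, integrate $1-e^{-y}\ge y/(1+y)\ge y/(1+|x|)$ over $0\le y\le|x|$.

Let $f_\theta\in\mathcal F_{m_n}$. Since $\int f_0e^{w_\theta}=1$ and $f_0$ is bounded away from zero,
$$
K_\theta=\int f_0\,(e^{w_\theta}-1-w_\theta)\ge\frac{\|w_\theta\|_2^2}{C(1+\|w_\theta\|_\infty)}.
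$$
The orthogonal projection of $w_\theta$ on the span of $\phi_0,\dots,\phi_{m_n}$ is $w_\theta+\rho_{m_n}$. So (4) gives $\|w_\theta\|_\infty\le C\sqrt{m_n}\|w_\theta\|_2+C$, and therefore
$$
\|w_\theta\|_2^2\le CK_\theta\big(1+\sqrt{m_n}\,\|w_\theta\|_2\big).
$$
Bound the bracket by twice the larger of its two terms. As $\theta_\lambda-\theta_{0\lambda}=\int w_\theta\phi_\lambda$ for $\lambda\ge1$, we obtain a constant $C_1$ such that
$$
\|\theta-\theta_0\|_{\ell_2}\le\|w_\theta\|_2\le C_1\big(\sqrt{K_\theta}+\sqrt{m_n}\,K_\theta\big)\qquad\text{for all }f_\theta\in\mathcal F_{m_n}. \tag{9}
$$

By (5), $C_1\sqrt{m_n}\,\delta_n\le1/4$ for large $n$. If $\sqrt{K_\theta}\ge4C_1\delta_n$, then (9) yields $\delta_n\|w_\theta\|_2\le K_\theta/2$. Hence, by (6) and (8), on $\Omega_n$,
$$
\Lambda_n(\theta)\le-nK_\theta/2\qquad\text{whenever }f_\theta\in\mathcal F_{m_n}\text{ and }\sqrt{K_\theta}\ge4C_1\delta_n. \tag{10}
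$$

**The denominator.** Consider the box
$$
A_n=\big\{\theta\in\mathbb R^{k_n}:\ |\theta_\lambda-\theta_{0\lambda}|\le\sqrt{\tau_\lambda}/n\ \text{ for }1\le\lambda\le k_n\big\}.
$$
For $\theta\in A_n$, let $u=\sum_{\lambda=1}^{k_n}(\theta_\lambda-\theta_{0\lambda})\phi_\lambda-\rho_{k_n}$. By (4) and (5), $\|u\|_\infty\le C$ and $\|u\|_2\le C\varepsilon_n$. Since $w_\theta=u-\log\int f_0e^u$ and $\log y\le y-1$,
$$
K_\theta=\log\int f_0e^u-\int f_0u\le\int f_0\,(e^u-1-u)\le C\|u\|_2^2\le C\varepsilon_n^2.
$$
Also $u\in V_n$ and $\nu_n(w_\theta)=\nu_n(u)$, because $u-w_\theta$ is constant. So on $\Omega_n$, (6) and (8) give $\Lambda_n(\theta)\ge-Cn\varepsilon_n\delta_n$ for all $\theta\in A_n$.

To bound the prior mass of $A_n$, put $a_\lambda=\theta_{0\lambda}/\sqrt{\tau_\lambda}$. Using $t\ge2$, then (2), then $t(\beta-\gamma)\le1$,
$$
\sum_{\lambda\in I_j}|a_\lambda|^t\le\Big(\sum_{\lambda\in I_j}a_\lambda^2\Big)^{t/2}\le C2^{jt(\beta-\gamma)}\le C2^j.
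$$
Summing over $2^j\le k_n$ gives $\sum_{\lambda\le k_n}|a_\lambda|^t\le Ck_n$. By (1) and $t\ge p_*$, we have $g(x)\ge e^{-C(1+|a_\lambda|^t)}$ when $|x-a_\lambda|\le1/n$. In both cases $\mu(k_n)\ge e^{-Ck_n\log n}$, so
$$
\pi(A_n)\ge\mu(k_n)\prod_{\lambda=1}^{k_n}\frac2n\,e^{-C(1+|a_\lambda|^t)}\ge e^{-Ck_n\log n}\ge e^{-Cn\varepsilon_n^2}.
$$
Restricting the integral $D_n$ to $A_n$, we find a constant $C_2$ such that
$$
D_n\ge e^{-C_2n\varepsilon_n\delta_n}\qquad\text{on }\Omega_n. \tag{11}
$$

**End of the proof.** Let $M_0=\max(4C_1,\sqrt{2C_2+2})$ and
$$
G_n=\{f_\theta\in\mathcal F_{m_n}:\ \sqrt{K_\theta}\le M_0\delta_n\}.
$$
By (9), $\|\theta-\theta_0\|_{\ell_2}\le(C_1M_0+M_0^2/4)\delta_n$ on $G_n$. It is therefore enough to show that $\mathbb E_0\mathbb P^\pi\{G_n^c|X^n\}\to0$.

We use (11) for the denominator and (10) on $\mathcal F_{m_n}\setminus G_n$. Outside $\mathcal F_{m_n}$ we use Fubini's theorem and $\mathbb E_0e^{\Lambda_n(\theta)}=1$. This gives
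$$
\mathbb E_0\mathbb P^\pi\{G_n^c|X^n\}\le\mathbb P_0(\Omega_n^c)+e^{-n\delta_n^2}+e^{C_2n\varepsilon_n\delta_n}\sum_{k>m_n}\mu(k). \tag{12}
$$
The first two terms tend to zero, and the third vanishes in case (D). In case (PH), $m_n\ge n\delta_n^2/b_n\ge\sqrt{\log n}$. Hence $L(m_n)\ge L(\log n)/2$ and
$$
m_nL(m_n)\ge\frac{n\delta_n^2L(\log n)}{2b_n}=\frac{b_n}{2}\,n\varepsilon_n\delta_n .
$$
Since $\sum_{k>m_n}\mu(k)\le Ce^{-c_2m_nL(m_n)}$ and $b_n\to\infty$, the third term tends to zero as well. All the bounds are uniform over $\mathcal S(\gamma,R)$, which proves (3). ∎

**Proof of Corollary 2.1.** Every $\gamma\ge\gamma_0$ satisfies $\beta\le\gamma+1/t$. By Lemma 5.1, the constant in (4) can be chosen independently of $\gamma\ge\gamma_0$. In case (PH), the first two bounds in (5) hold with $C=3$. The two limits in (5) are uniform, because $m_n/(n\delta_n^2)\le4/\log n+1/b_n$ and $\varepsilon_n$ decreases with $\gamma$. Hence $C_1$, $C_2$, $M$ and the threshold on $n$ do not depend on $\gamma\ge\gamma_0$. Finally $n\delta_n^2\ge n\varepsilon_n\delta_n\ge\log n$, so the right side of (12) tends to zero uniformly. ∎

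## 4 Conclusions

The only probabilistic tools in the proof are Markov's inequality in (7) and Fubini's theorem in (12). The prior mass estimate and the tail bound on $k$ are shared with the testing proofs. Their other ingredients are the truncation of the coefficients to a bounded set, the covering numbers, the construction of tests, and the passage from the Hellinger distance back to the $\ell_2$-distance. All of these are replaced by (8) and (9).

The same change accounts for the slightly stronger statement. Since (9) holds for arbitrarily large coefficients, no upper bound on $g$ is required. Since concentration is obtained for $K_\theta$ rather than for $h$, no logarithm is lost in passing to $\ell_2$.

The argument is less general than the testing method. It needs the log-likelihood ratios to lie in a linear space of moderate dimension, and it needs $m_n\delta_n^2\to0$. Like the original theorem, it does not cover $\gamma\le1/2$, and it does not address the minimax rates over Besov balls with $p<2$.

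## 5 Appendix

### 5.1 Function approximation spaces

We check that Besov balls with $p\ge2$ satisfy (2). Let $v=\log f_0$.

For wavelets, we follow Rivoirard and Rousseau (2012) and define $\mathcal B^\gamma_{p,q}(R)$ by the usual norm on the coefficients. For any $q$, membership implies $2^{j(\gamma+1/2-1/p)}\|(\theta_{0\lambda})_{\lambda\in I_j}\|_{\ell_p}\le R$ for every $j$. For $p\ge2$, Hölder's inequality then gives
$$
\|(\theta_{0\lambda})_{\lambda\in I_j}\|_{\ell_2}\le2^{j(1/2-1/p)}\|(\theta_{0\lambda})_{\lambda\in I_j}\|_{\ell_p}\le R2^{-j\gamma}.
$$

For the Fourier basis, (2) is immediate on the Sobolev ball $\sum_\lambda\lambda^{2\gamma}\theta_{0\lambda}^2\le R^2$. For a general periodic Besov ball, the definition by moduli of smoothness gives $\|\Delta_y^Nv\|_p\le CRy^\gamma$ for $0<y\le1/2$, where $\Delta_yv=v(\cdot+y)-v$ and $N>\gamma$ is an integer. Take $y=2^{-j-1}$. The functions $\phi_\lambda$, $\lambda\in I_j$, have frequencies $l\in[2^{j-1},2^j]$, for which $|e^{2\pi\mathrm ily}-1|\ge1$. By Parseval's identity and $p\ge2$,
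$$
\sum_{\lambda\in I_j}\theta_{0\lambda}^2\le\|\Delta_y^Nv\|_2^2\le\|\Delta_y^Nv\|_p^2\le C^2R^22^{-2j\gamma}.
$$

### 5.2 Proof of the bounds (4)

**Lemma 5.1.** *If $\gamma\ge\gamma_0>1/2$ and $f_0\in\mathcal S(\gamma,R)$, then (4) holds for all $k\ge1$, with $C$ depending only on $\Phi$, $R$ and $\gamma_0$.*

*Proof.* Both bases satisfy
$$
\sup_x\sum_{\lambda\in I_j}\phi_\lambda(x)^2\le C2^j. \tag{13}
$$
For the Fourier basis this follows from $\phi_\lambda^2\le2$. For wavelets it follows from
$$
\sum_{\lambda\in I_j}|\phi_\lambda(x)|\le2^{j/2}\sup_y\sum_{i\in\mathbb Z}|\varphi(y-i)|\le C2^{j/2}.
$$
Summing (13) over $2^j\le k$ gives $\sum_{\lambda=0}^k\phi_\lambda^2\le Ck$. The first bound in (4) follows by the Cauchy-Schwarz inequality.

A block $I_j$ containing an index $\lambda>k$ has $2^j>k/2$. So (2) gives
$$
\|\rho_k\|_2^2\le R^2\sum_{j:\,2^j>k/2}2^{-2j\gamma}\le2R^2(k/2)^{-2\gamma}.
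$$

Finally, apply the Cauchy-Schwarz inequality within each block. By (2) and (13), for every $k\ge0$,
$$
\|\rho_k\|_\infty\le CR\sum_{j\ge0}2^{j(1/2-\gamma_0)}\le C.
$$
Since $\log f_0=\rho_0-\log\int e^{\rho_0}$, we also have $\|\log f_0\|_\infty\le2\|\rho_0\|_\infty\le C$. ∎
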